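# AN ASYMPTOTIC ISOPERIMETRIC THEOREM FOR RANDOM HALF CUBES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed subset of $\{-1,1\}^N$ is cut by the half cubes $\{\xi^k\cdot x\ge0\}$, where the $\xi^k$ are independent and uniform on the cube. We prove that, among sets of a given size, a Hamming ball typically keeps the fewest points, to leading exponential order, and is emptied first, up to $o(N)$ half cubes. A set that has only an exponentially small fraction of its points in each ball of its size keeps exponentially more points than the ball, provided the number of half cubes is of order $N$ and the ball still keeps exponentially many. As $N\to\infty$ and then $s\to0$, the shortest typical lifetime of a set of $e^{sN}$ points is $(16+o(1))s^2N/\log(1/s)$.

## 1. Introduction.

For $\xi$ in $Q_N=\{-1,1\}^N$, let $H(\xi)=\{x\in Q_N;\ \xi\cdot x\ge0\}$. Let $\xi^1,\xi^2,\dots$ be independent and uniform on $Q_N$. For a fixed nonempty $A\subset Q_N$, set
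$$H_M=\bigcap_{k\le M}H(\xi^k),\qquad \tau(A)=\min\{M;\ A\cap H_M=\emptyset\}.$$

The case $A=Q_N$ is the binary perceptron. Kim and Roche [K-R] and Talagrand [T3] showed that $\tau(Q_N)/N$ stays away from $0$ and $1$. The threshold is sharp [X], [N-S]. For Gaussian $\xi^k$ it was located in [D-S], [Hu], subject to numerical conditions whose verification is the object of [Sh].

Talagrand's method is to bound the damage that one half cube can do to a set of which only the size is known. This suggests a question. *Among all sets of a given size, which one suffers most from $M$ half cubes?* The first moment gives no hint, since $E|A\cap H_M|=a_N^M|A|$, where $a_N=2^{-N}|H(\xi)|\to1/2$.

The closest results we know are the following two. A *ball* always means a Hamming ball. The first result is Harper's theorem, because $A$ meets $H(\xi)$ exactly when $\xi$ is within distance $N/2$ of $A$.

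**Theorem A.** [Ha]. *If $B$ is a ball and $|A|\ge|B|$, then $P(A\cap H_1\neq\emptyset)\ge P(B\cap H_1\ne\emptyset)$.*

**Theorem B.** [B-S]. *Let $g_i$ be i.i.d., symmetric, of finite variance. Among sets of $e^{sN+o(N)}$ points, $E\max_{x\in A}\sum g_ix_i$ is minimized, up to $o(N)$, by a product of at most two Hamming spheres.*

Both concern a single linear form, and in Theorem B two spheres are sometimes needed. We answer the question for any number of half cubes.

**Theorem 1.1.** *Given $\varepsilon>0$, there is $c>0$ such that the following holds for large $N$. If $B$ is a ball and $|A|\ge|B|$, then with probability at least $1-e^{-cN}$,*
$$\forall M,\qquad |B\cap H_M|\le e^{\varepsilon N}\max(1,|A\cap H_M|).$$

**Corollary 1.2.** *Under the same assumptions, $P(\tau(A)\ge\tau(B)-\varepsilon N)\ge1-e^{-cN}$.*

A set can be nearly extremal only if it has a large piece in a ball.

**Theorem 1.3.** *Given $\varepsilon>0$, there is $c>0$ such that the following holds for large $N$. Let $B$ be a ball, let $|A|\ge|B|$, and assume that $|A\cap B'|\le e^{-\varepsilon N}|B|$ for every ball $B'$ with the same radius as $B$. Then with probability at least $1-e^{-cN}$, for all $M\ge\varepsilon N$,*
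$$|B\cap H_M|\ge e^{\varepsilon N}\ \Longrightarrow\ |A\cap H_M|\ge e^{cN}|B\cap H_M|.$$

For small sets the minimal lifetime can be computed.

**Theorem 1.4.** *Given $\eta>0$, there is $s_0>0$ such that for each fixed $0<s<s_0$, as $N\to\infty$,*
$$\inf_{|A|\ge e^{sN}}P\Big(\tau(A)\ge\frac{(16-\eta)s^2N}{\log(1/s)}\Big)\to1,\qquad P\Big(\tau(B)\le\frac{(16+\eta)s^2N}{\log(1/s)}\Big)\to1,$$
*where $B$ is a smallest ball with at least $e^{sN}$ points.*

We never compute $|A\cap H_M|$, and we assume nothing about replica symmetry. We deform $A$ into a ball, a bounded block of coordinates at a time. Informally, two facts make this work.

**Principle I.** Seen from one block, the half cubes act like a Gaussian field indexed by a tree. In such a field, replacing fibers of a common size by one ball of that size does not increase the free energy.

**Principle II.** The contribution of that ball is a convex function of its entropy, so that an uneven distribution of entropy helps a set to survive.

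Principle II is proved in Section 2 and Principle I in Section 3. Section 4 carries out the deformation for softened half cubes. Theorems 1.1, 1.3 and 1.4 are proved in Sections 5, 6 and 7. We do not study exact minimizers at fixed $N$, or the analogous problem on the sphere.

We write $K$ for a numerical constant that may change from line to line, and $g$ for a standard normal variable. Let $h(p)=-p\log p-(1-p)\log(1-p)$. If $s=h(p)$ with $p\le1/2$, we set $m(s)=1-2p$ and $B_d(s)=\{y\in Q_d;\ \sum y_j\ge d\,m(s)\}$. We use the elementary bounds
$$\frac{e^{ds}}{ed(d+1)}\le|B_d(s)|\le e^{ds},\qquad |h(p)-h(p')|\ge2(p-p')^2\quad(p,p'\le\tfrac12).\tag{1.1}$$

## 2. A convexity property of Parisi's equation.

Let $Y$ take finitely many values in $[0,T]$, and let $\zeta(t)=P(Y\le t)$. Let $\Phi$ solve
$$\partial_t\Phi+\tfrac12(\Phi''+\zeta\Phi'^2)=0,\qquad\Phi(T,x)=\log2\cosh x,$$
where primes denote derivatives in $x$. On an interval $[t_1,t_2)$ where $\zeta$ is constant,
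$$\Phi(t,x)=\zeta^{-1}\log E\exp\zeta\Phi(t_2,x+\sqrt{t_2-t}\,g),$$
read as an expectation if $\zeta=0$. We set
$$w=\operatorname{artanh}\Phi',\qquad G(s)=\inf_{b\ge0}\big(\Phi(0,b)-b\,m(s)\big).$$
The function $w$ is odd in $x$, and $G$ is continuous on $[0,\log 2]$.

**Lemma 2.1.** *We have*
$$\zeta(t)+E(e^{t-Y};Y>t)\le w'(t,x)\le1,\tag{2.1}$$
*and $w''(t,x)\ge0$ for $x\ge0$. If moreover*
$$P(c\le Y\le1/c)\ge c>0,\tag{2.2}$$
*then on each compact subset of $(0,\infty)$, $w''(0,\cdot)$ has a positive lower bound depending only on $c$ and that set.*

**Proof.** On $[t_1,t_2)$, the function $2w$ is the difference of the two functions $\log E\exp k_\pm(x+\sqrt{t_2-t}\,g)$, where $k_\pm=\zeta\Phi(t_2,\cdot)\pm w(t_2,\cdot)-\log\cosh w(t_2,\cdot)$. By induction, all $x$-derivatives of $\Phi$ and $w$ of positive order are bounded. The maximum principle therefore applies to the equations below.

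Write $p=w'$ and $r=w''$. Then $-\partial_tw=r/2-p(p-\zeta)\tanh w$. With $\mathcal Lf=f''/2-(2p-\zeta)\tanh w\,f'$, differentiation gives
$$-\partial_tp=\mathcal Lp-\frac{p^2(p-\zeta)}{\cosh^2w},\qquad -\partial_tr=\mathcal Lr-Vr+f,$$
where
$$V=\frac{p(5p-3\zeta)}{\cosh^2w}+2r\tanh w,\qquad f=\frac{2p^3(p-\zeta)\tanh w}{\cosh^2w}.$$
At time $T$ we have $p=1$ and $r=0$. When $t$ decreases through a value of $Y$, the function $p-\zeta$ jumps up by $P(Y=t)$. The first equation thus gives $p\ge\zeta$, and then $p\le1$. Between jumps we then have $-\partial_t(p-\zeta)\ge\mathcal L(p-\zeta)-(p-\zeta)$, and (2.1) follows.

On $x\ge0$ we have $f\ge0$, and $r(t,0)=0$. Hence $r\ge0$. Then $V\ge f$, so that $r\le1$ and $V\le7$.

Under (2.2), $p-\zeta\ge c_1:=ce^{-1/c}$ for $t<c$. For such $t$ we get $c_1x\le w\le x$ and $f\ge2c_1^4\tanh(c_1x)/\cosh^2x$. By the Feynman–Kac formula,
$$r(0,x)\ge E\int_0^ce^{-7t}f(t,X_t)\,dt,$$
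where $X$ has generator $\mathcal L$, starts at $x$, and is stopped at $0$. Its drift is bounded by $2$. By Girsanov's theorem, it stays in $[x/2,3x/2]$ until time $c$ with a probability bounded below in terms of $c$ and $x$, locally uniformly in $x>0$. □

**Proposition 2.2.** *(a) For $0<s<\log2$ there is $\theta\ge e^{-T}$ such that*
$$\forall x,\qquad\Phi(0,x)\ge G(s)+\theta^{-1}(\log2\cosh\theta x-s).\tag{2.3}$$
*(b) $G$ is convex. Under (2.2), on each compact subset of $(0,\log2)$, $G''$ has a positive lower bound depending only on $c$ and that set.*

**Proof.** We work at $t=0$. By (2.1), $w'\ge e^{-T}$. So there is $b>0$ with $\tanh w(b)=m(s)$, and it attains the infimum defining $G(s)$. Let $\theta=w(b)/b$. Since $w$ is convex on $[0,\infty)$, we have $w(x)\le\theta x$ on $[0,b]$ and $w(x)\ge\theta x$ on $[b,\infty)$. Thus the even function $\Phi(0,x)-\theta^{-1}\log2\cosh\theta x$ is minimal at $b$. As $\log2\cosh\theta b=\theta b\,m(s)+s$, this is (2.3).

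Next, $ds/dm=-\operatorname{artanh}m$ gives $G'(s)=b/w(b)$, and
$$G''(s)=\frac{(bw'-w)\cosh^2w}{w^3w'}(b)\ge\frac1{b^3}\int_0^bxw''(x)\,dx.$$
Under (2.2), $b$ lies between $\operatorname{artanh}m(s)$ and $c_1^{-1}\operatorname{artanh}m(s)$. Lemma 2.1 now gives (b). □

## 3. Replacing fibers by a ball.

A *marked array* consists of a random positive semidefinite array $(q_{ll'})_{l,l'\ge1}$, with nonrandom constant diagonal $T$, and of marks $(\alpha_l)$. We require that the joint law be invariant under finite permutations of the indices, and that
$$nEf\psi(q_{1,n+1})=\sum_{l=2}^nEf\psi(q_{1l})\tag{3.1}$$
for all $n\ge1$, all bounded functions $f$ of $(q_{ll'},\alpha_l)_{l,l'\le n}$, and all bounded $\psi$ with $E\psi(q_{12})=0$. These are the Ghirlanda–Guerra identities. Their use with marks follows [P2].

We write $\langle\cdot\rangle$ for the limit of empirical averages over indices, or over pairs of indices. If $W_l=W(\alpha_l)>0$, de Finetti's theorem and the bound $|\log a-\log b|\le|a-b|(1/a+1/b)$ give
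$$E\Big|\log\frac1n\sum_{l\le n}W_l-\log\langle W\rangle\Big|\le\frac2{\sqrt n}\|W\|_2\|1/W\|_2.\tag{3.2}$$

By Talagrand's positivity principle and Panchenko's ultrametricity theorem [P1, Theorems 2.16 and 2.14], (3.1) implies that almost surely $q_{12}\ge0$ and $q_{23}\ge\min(q_{12},q_{13})$. Given the marked array, we can therefore construct branching Brownian motions $\beta_l$ on $[0,T]$: the paths $\beta_l$ and $\beta_{l'}$ agree until time $q_{ll'}$, and move independently afterwards. The *field* $z_l=\beta_l(T)$ is conditionally Gaussian with covariance $q$.

Adjoining these paths to the marks preserves (3.1), because the conditional law of the first $n$ paths depends only on $(q_{ll'})_{l,l'\le n}$.

The next lemma is a form of the well-known invariance of Ruelle's cascades under tilting.

**Lemma 3.1.** *Let $W>0$ be an integrable function of the mark, and $f$ a bounded one. Then*
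$$E\frac{\langle f_1W_1W_21_{\{q_{12}>t\}}\rangle}{\langle W\rangle^2}=P(q_{12}>t)\,E\frac{\langle fW\rangle}{\langle W\rangle}.$$

**Proof.** By truncation we may assume that $W$ and $1/W$ are bounded. Let $Z=\langle W\rangle$ and $\psi=1_{\{q_{12}>t\}}-P(q_{12}>t)$. Applying (3.1) to $f_1W_1\cdots W_n$ gives, for $\varphi(x)=x^{n-1}$,
$$E\big[\langle f_1W_1\psi\rangle\,(x\varphi)'(Z)\big]=E\big[\langle f_1W_1W_2\psi\rangle\,\varphi'(Z)\big].$$
By polynomial approximation this holds for $\varphi(x)=1/x$, for which the left side vanishes. □

Let $Y$ be a function of $q_{12}$ with finitely many values in $[0,T]$. Let $\eta=E|Y-q_{12}|$, and define $\Phi$ and $G$ as in Section 2.

**Lemma 3.2.** *Let $a_i,b_i$ be finitely many functions of the mark, where $b_i$ is bounded and $a_i$ has all exponential moments. Then*
$$E\log\Big\langle\sum_ie^{a_i}\,2\cosh(b_i+z)\Big\rangle-E\log\Big\langle\sum_ie^{a_i+\Phi(0,b_i)}\Big\rangle\ge-\frac\eta2.$$
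*If there is a single index $i$ and $b_i$ is constant, the left side is also at most $\eta/2$.*

**Proof.** Set
$$W^i=e^{a_i+\Phi(t,b_i+\beta(t))},\quad m^i=\Phi'(t,b_i+\beta(t)),\quad W=\sum_iW^i,\quad\bar m=\frac1W\sum_iW^im^i.$$
Then $dW^i=W^i\big(m^id\beta+\frac12(1-\zeta)(m^i)^2dt\big)$. We apply Itô's formula to $\log(n^{-1}\sum_{l\le n}W_l)$, whose drift and diffusion coefficients are bounded, and let $n\to\infty$ using (3.2). The left side in the lemma equals
$$\frac12\int_0^TE\Big[(1-\zeta)\frac{\langle\sum_iW^i(m^i)^2\rangle}{\langle W\rangle}-\frac{\langle W_1W_2\bar m_1\bar m_21_{\{q_{12}>t\}}\rangle}{\langle W\rangle^2}\Big]dt.$$
Now $\sum W^i(m^i)^2\ge W\bar m^2$ and $2\bar m_1\bar m_2\le\bar m_1^2+\bar m_2^2$. By Lemma 3.1 the integrand is at least
$$\big(P(q_{12}\le t)-\zeta(t)\big)\,E\frac{\langle W\bar m^2\rangle}{\langle W\rangle}.$$
In the special case there is equality, since $\bar m_1=\bar m_2$ when $q_{12}>t$. Finally, $|\bar m|\le1$ and $\int|P(q_{12}\le t)-\zeta(t)|\,dt\le\eta$. □

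Fix $d=d'+d''$, where $d''=0$ is allowed, and fix $s',s''$. Define $\bar s$ by $d\bar s=d's'+d''s''$. An *admissible fiber* is a set $S'\times S''\subset Q_{d'}\times Q_{d''}$ with $|S'|=e^{d's'}$ and $|S''|=e^{d''s''}$. For $0<c\le1$, let
$$\Delta(c)=\inf\big(d'G(s')+d''G(s'')-d\,G(\bar s)\big)\ge0,$$
where the infimum is over all $T$ and $Y$ satisfying (2.2). The term $\Delta(c)$ is needed only for Theorem 1.3.

**Lemma 3.3.** *Suppose that the marks are admissible fibers $S$, and let $z=(z^1,\dots,z^d)$ consist of $d$ conditionally independent copies of the field. Set*
$$D=E\log\Big\langle\sum_{y\in S}e^{z\cdot y}\Big\rangle-E\log\Big\langle\sum_{y\in B_d(\bar s)}e^{z\cdot y}\Big\rangle,\qquad\pi=E\langle1_{\{c\le q_{12}\le1/c\}}\rangle.\tag{3.3}$$
*Then $D\ge\Delta(c)(\pi-c)_+$.*

**Proof.** For $b\ge0$,
$$\sum_{y\in B_d(\bar s)}e^{z\cdot y}\le e^{-db\,m(\bar s)}\prod_{j\le d}2\cosh(b+z^j).$$
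Using the last part of Lemma 3.2 $d$ times, we see that the second expectation in $D$ is at most $d\,G(\bar s)+d\eta/2$.

For the first one we eliminate one coordinate at a time, as is done in [B-S] for a linear form. Let $f(y)>0$ depend on $S$ and $y$. Write $y=(y',y_d)$ and $f(y',\pm1)=e^{a\pm b}$. Then
$$e^a(2\cosh\theta b)^{1/\theta}=\big(f(y',1)^\theta+f(y',-1)^\theta\big)^{1/\theta}=:\tilde f(y').$$
We adjoin $z'=(z^1,\dots,z^{d-1})$ to the marks. Lemma 3.2 and (2.3) give
$$E\log\Big\langle\sum_yf(y)e^{z\cdot y}\Big\rangle\ge E\log\Big\langle\sum_{y'}\tilde f(y')e^{z'\cdot y'}\Big\rangle+G(s)-\frac s\theta-\frac\eta2.$$
We iterate, using $(s'',\theta'')$ for the last $d''$ coordinates and $(s',\theta')$ for the others, and then let $f$ decrease to $1_S$. The final value of $\tilde f$ tends to $|S'|^{1/\theta'}|S''|^{1/\theta''}$, which cancels the terms $s/\theta$. So the first expectation is at least $d'G(s')+d''G(s'')-d\eta/2$. If $s'$ or $s''$ equals $0$ or $\log2$, we use nearby values in (2.3) and pass to the limit, since $1/\theta\le e^T$.

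We now let $\eta\to0$, choosing $Y\in[c,1/c]$ whenever $q_{12}\in[c,1/c]$. Since $G$ is convex, $D\ge0$. If $\pi\ge c$, we get $D\ge\Delta(c)$. □

We return to finite systems. Let $\mathcal X$ be a finite set with weights $\nu(x)>0$ and admissible fibers $S(x)$. Let $v(x)\in\mathbb R^M$, where $M\le2N$ and $\|v(x)\|_\infty\le C/\sqrt N$. Put $r(x,x')=v(x)\cdot v(x')/2C^2$.

We use the standard perturbation. Let $g_p$ be independent centered Gaussian processes with covariances $r^p$. Let $\omega_0,\omega_1,\dots$ be independent and uniform on $[1,2]$. With $\kappa=N^{1/8}$, set
$$\Gamma=\sum_{p\ge0}\omega_p\Gamma_p,\qquad\Gamma_0(x)=\kappa^2r(x,x),\qquad\Gamma_p=\kappa2^{-p}g_p\quad(p\ge1).\tag{3.4}$$
Now $\langle\cdot\rangle$ denotes averaging over independent replicas $x^l$ with law proportional to $\nu e^\Gamma$. Let $q_{ll'}=v(x^l)\cdot v(x^{l'})$ and $z^j(x)=\sum_k\epsilon_{kj}v_k(x)$, where the $\epsilon_{kj}$ are new independent random signs. Define $D$ and $\pi$ by (3.3). The following is Principle I.

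**Proposition 3.4.** *For fixed $d,c,C$, we have $D\ge\Delta(c)(\pi-c)_+-o(1)$ as $N\to\infty$, uniformly in the other data.*

**Proof.** In this proof $E$ is conditional on $\omega$. The logarithm $\varphi$ of the partition function is convex in $\omega_p$, with derivative $\langle\Gamma_p\rangle$. For $\omega_p\in[0,3]$, Gaussian integration by parts and the Poincaré inequality give $|E\varphi'|\le K\kappa^2$ and $E|\varphi-E\varphi|\le K\kappa$. Hence $\int_1^2E\varphi''\le K\kappa^2$. Comparing $\varphi'$ with difference quotients of step $\kappa^{-1/2}$ gives $\int_1^2E|\varphi'-E\varphi'|\le K\kappa^{3/2}$. Therefore
$$\int_1^2\kappa^{-2}E\big\langle|\Gamma_p-E\langle\Gamma_p\rangle|\big\rangle\,d\omega_p\le K\kappa^{-1/2}.\tag{3.5}$$

Suppose that the proposition fails along a sequence. Let $D_\omega,\pi_\omega$ be the conditional versions of $D,\pi$. They are uniformly bounded. By Jensen's inequality, $D_\omega-\Delta(c)(\pi_\omega-c)_+$ is below a negative constant with a probability that does not tend to $0$. We can thus choose $\omega=\omega(N)$ for which this holds and the integrand of (3.5) tends to $0$ for every $p$.

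Along a subsequence, $(q_{ll'},S(x^l))$ converges in law. The case $p=0$ shows that the limit has a constant diagonal. For $p\ge1$ and a bounded function $f$ of $n$ replicas,
$$E\langle f\,\Gamma_p(x^1)\rangle=\kappa^24^{-p}\omega_p\,E\Big\langle f\Big(\sum_{l\le n}r(x^1,x^l)^p-n\,r(x^1,x^{n+1})^p\Big)\Big\rangle.$$
Comparing with the case $f=1$ gives (3.1) in the limit for polynomial $\psi$, and hence for all $\psi$.

Since $\|v\|_\infty\to0$, the central limit theorem shows that the $z^j(x^l)$ converge, jointly with the array, to independent copies of the field. They are uniformly subgaussian, so by (3.2), $D_\omega$ converges to the value of $D$ for the limiting array. Also, $\limsup\pi_\omega$ is at most the value of $\pi$ for that array, since $[c,1/c]$ is closed. This contradicts Lemma 3.3. □

## 4. Soft half cubes.

Fix $0<\gamma\le1/2$ and a smooth nondecreasing function $u$, equal to $\log\gamma$ on $(-\infty,-\gamma]$ and to $0$ on $[0,\infty)$. In this section, $C$ and the error terms may depend on $u$. For $M\le2N$, set
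$$\Lambda_k(x)=\frac{\xi^k\cdot x}{\sqrt N},\qquad Z(A)=\sum_{x\in A}\exp\sum_{k\le M}u(\Lambda_k(x)),\qquad F(A)=E\log Z(A).$$
The functional $F$ is increasing, and is invariant under the symmetries of the cube. By bounded differences, $\log Z(A)-F(A)$ is subgaussian with variance parameter $CN$. Hence
$$F(A_1\cup\dots\cup A_n)\le\max_iF(A_i)+\log n+C\sqrt{N\log n}.\tag{4.1}$$

Let $F^*(A)$ be defined by adding to the exponent the perturbation (3.4) built from
$$v(x)=N^{-1/2}\big(u'(\Lambda_k(x))\big)_{k\le M}.$$
By Jensen's inequality, $|F^*-F|\le K\kappa^2=o(N)$.

Consider a block of $d$ coordinates, and write points as $(x,y)\in Q_{N-d}\times Q_d$. For $x\in Q_{N-d}$, define $\Lambda_k(x)$ and $v(x)$ by omitting the block from the sums, keeping the normalization $\sqrt N$. Set
$$\nu(x)=\exp\sum_{k\le M}\Big(u(\Lambda_k(x))+\frac d{2N}u''(\Lambda_k(x))\Big).$$

**Lemma 4.1.** *Let $A=\{(x,y);\ x\in\mathcal X,\ y\in S(x)\}$, with admissible fibers $S(x)$. For fixed $d$ and $c$, uniformly in $A$,*
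$$F^*(A)\ge F^*(\mathcal X\times B_d(\bar s))+\Delta(c)(\pi-c)_+-o(1),$$
*where $\pi$ is computed for $(\mathcal X,\nu,v)$ and is averaged over the $\xi^k$.*

**Proof.** We treat both sets in the same way. Replacing $v(x,y)$ by $v(x)$ changes $r$ by $O(N^{-1/2})$. It therefore changes the conditional mean and covariance of $\Gamma$ by $O(\kappa^2N^{-1/2})$. By Gaussian interpolation, it changes $F^*$ by $o(1)$.

Let $\epsilon_k$ be the restriction of $\xi^k$ to the block. By Taylor's formula,
$$\sum_ku(\Lambda_k(x,y))=\log\nu(x)+z(x)\cdot y+\rho(x,y)+O(N^{-1/2}),$$
where
$$\rho(x,y)=\frac1{2N}\sum_ku''(\Lambda_k(x))\big((\epsilon_k\cdot y)^2-d\big).$$
We have $\rho=O(1)$ and $E_\epsilon\rho^2=O(1/N)$. Dropping $\rho$ thus costs at most a constant times
$$E\frac{\langle\sum_y|\rho|e^{z\cdot y}\rangle}{\langle\sum_ye^{z\cdot y}\rangle}=O(N^{-1/2}).$$
Here we used Hölder's inequality, and the facts that $\langle\cdot\rangle$ does not involve $\epsilon$ and that $z$ is subgaussian. It remains to apply Proposition 3.4, conditionally on the coordinates of the $\xi^k$ outside the block. □

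Now divide the coordinates into $n$ ordered blocks of length at most $L$. Call a set *regular* if, for each $i$, all its prefixes on the first $i-1$ blocks have the same number $n_i$ of extensions to block $i$. The next lemma is a familiar regularization, of the kind used by Bourgain.

**Lemma 4.2.** *Every set $A$ has a regular subset $A'$ with $|A'|\ge(2L+2)^{-n}|A|$.*

**Proof.** Treat $i=n,n-1,\dots,1$ in turn. Sort the prefixes into $L+1$ classes, according to the interval $[2^j,2^{j+1})$ that contains their number of extensions. Keep the class that carries the most points, and keep exactly $2^j$ extensions of each prefix in it. This retains a fraction at least $1/(2L+2)$ of the points, and does not disturb the later blocks. □

**Proposition 4.3.** *For any sequence of sets $A$, balls $B$ and integers $M\le2N$ with $\log|A|\ge\log|B|-o(N)$, we have $F(A)\ge F(B)-o(N)$.*

**Proof.** Fix a large $L$, and let $\delta=K(\log L)/L$. For later use we also fix a set $I$ of coordinates. For the present proof it can be the set of all coordinates.

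*Step 1.* Cut $I$, and then $I^c$, into blocks of length $L$, with at most two shorter blocks. Take $A'$ from Lemma 4.2. If block $i$ has length $d_i$, let $B^i=B_{d_i}(d_i^{-1}\log n_i)$. Let $A'_i$ be the set of prefixes of $A'$ on the first $i$ blocks. Lemma 4.1, with $d''=0$, gives
$$F^*(A'_i\times B^{i+1}\times\dots\times B^n)\ge F^*(A'_{i-1}\times B^i\times\dots\times B^n)-o(1).$$
Summing over $i$, we get $F(A)\ge F(\prod_iB^i)-o(N)$.

*Step 2.* Let $J=\lfloor N/L^3\rfloor$. Sort the blocks of length $L$ by the integer radius of $B^i$, and by whether they lie in $I$. Deal each class evenly into $J$ groups, leaving fewer than $J$ blocks of each class. At most $KN/L$ coordinates remain outside the groups, and we set them equal to $1$.

We obtain a subset $S^J\times\{\mathbf1\}$ of $\prod B^i$. Here $S=S'\times S''\subset Q_d$ with $d\le2L^3$, and $S'$ is the part that comes from $I$.

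*Step 3.* Let $d\bar s=\log|S|$. Using Lemma 4.1 $J$ times, we replace each copy of $S$ by $B_d(\bar s)$. The resulting set $P=B_d(\bar s)^J\times\{\mathbf1\}$ satisfies
$$F(A)\ge F(P)-o(N),\qquad\log|P|\ge\log|B|-\delta N,$$
the second bound by Lemma 4.2 and (1.1).

*Step 4.* We cover $B$ by few copies of $P$. Let $j$ be the integer radius of $B_d(\bar s)$. Then $P$ lies in the ball $B_0$ of center $\mathbf1$ and radius $Jj\le N/2$. Since $P$ is stable under changing $-1$ into $1$, a random permutation of the coordinates sends any given point of $B_0$ into $P$ with probability at least
$$\binom dj^J\Big/\binom N{Jj}\ge(d+1)^{-J}2^{-(N-Jd)}\ge e^{-2\delta N}.$$
So $\lceil Ne^{2\delta N}\rceil$ permuted copies of $P$ cover $B_0$.

Let $r$ be the smaller of $\lfloor N/2\rfloor$ and the radius of $B$. Then $B$ is covered by two balls of radius $r$. Since $|B_0|\ge e^{-\delta N}|B|$, (1.1) gives $r\le Jj+\sqrt\delta N$. So $B$ is covered by $2e^{Nh(\sqrt\delta)}$ translates of $B_0$. By (4.1),
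$$F(B)\le F(P)+\chi(L)N,\tag{4.2}$$
where $\chi(L)\to0$ as $L\to\infty$. This completes the proof. □

## 5. Proof of Theorem 1.1.

We need Talagrand's Principle B for all measures with exponentially small atoms. The argument is that of [T3, Section 4]. Estimates of this kind, and their use for concentration, also appear in [T2], [X], [N-S].

**Lemma 5.1.** *Let $\delta>0$, and let $\mu$ be a probability on $Q_N$ whose atoms are at most $e^{-\delta N}$. For a constant $K_\delta$ depending only on $\delta$,*
$$P\big(\mu(H(\xi))\le e^{-t}\big)\le K_\delta e^{-t/K_\delta}\qquad(0\le t\le N).$$

**Proof.** Choose $\rho<1/2$ with $h(\rho)=\delta/2$, and let $2\le n\le\exp(N\min(\rho,\delta/8))$. Sample $x^1,\dots,x^n$ from $\mu$. Outside an event of probability $n^2e^{-\delta N/2}\le n^{-2}$, their mutual Hamming distances exceed $\rho N$.

Sudakov's minoration for Bernoulli processes [T1] states that $n$ points of $[-1,1]^N$ with mutual Euclidean distances at least $a$ satisfy $E\max_l\xi\cdot x^l\ge K^{-1}\min(a\sqrt{\log n},a^2)$. Here this is at least $K^{-1}\sqrt{\rho N\log n}$. By bounded differences, the maximum is negative with probability at most $n^{-\rho/K}$. Hence
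$$E\big(1-\mu(H(\xi))\big)^n\le n^{-2}+n^{-\rho/K},$$
and $P(\mu(H(\xi))\le1/2n)$ is at most twice this quantity. This proves the claim for $t\le N/K_\delta$. The remaining range follows by monotonicity, after increasing $K_\delta$. □

For $M\le2N$, set $\Psi(A)=\max(\log|A\cap H_M|,\delta N)$.

**Lemma 5.2.** *Fix $\delta>0$. The following hold uniformly in $A$ and $M\le2N$.*

*(a) For each $\eta>0$ there is $c>0$ such that $P(|\Psi(A)-E\Psi(A)|\ge\eta N)\le2e^{-cN}$.*

*(b) There is $\eta_\delta(\gamma)$, tending to $0$ with $\gamma$, such that*
$$E\Psi(A)-o(N)\le\max(F(A),\delta N)\le E\Psi(A)+\eta_\delta(\gamma)N+o(N).$$

**Proof.** (a) Let $\Psi^k$ be obtained by omitting the $k$-th half cube. If $\Psi^k=\delta N$, then $\Psi^k=\Psi$. Otherwise
$$0\le\Psi^k-\Psi\le\min\big(N,-\log\mu(H(\xi^k))\big),$$
where $\mu$ is independent of $\xi^k$ and satisfies the assumption of Lemma 5.1. Write $E_k$ for expectation given $\xi^1,\dots,\xi^k$. The martingale differences of $\Psi$ are $(E_k-E_{k-1})(\Psi-\Psi^k)$. By Jensen's inequality they have a uniformly bounded conditional exponential moment, and Bernstein's inequality applies.

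(b) The left inequality follows from $|A\cap H_M|\le Z(A)$ and the concentration of $\log Z(A)$.

For the right one, we replace the factors $e^{u(\Lambda_k)}$ by $1_{\{\Lambda_k\ge0\}}$ one at a time, and we follow $\max(\log Z,\delta N)$. At step $k$, the other factors define weights that are at most $1$. If their total is at most $e^{\delta N}$, nothing changes. Otherwise we normalize them into a probability $\mu$, and set
$$X=\mu(H(\xi^k)),\qquad X'=\mu\big(e^{u(\Lambda_k)}1_{\{\Lambda_k<0\}}\big).$$
The decrease is at most $\min(N,\log(1+X'/X))$. We have $X+X'\le1$ and $EX'\le2\gamma+o(1)$. Distinguishing whether or not $X\ge e^{-t}$, and using Lemma 5.1, we bound the expected decrease by
$$e^t(2\gamma+o(1))+K_\delta(1+t)e^{-t/K_\delta}.$$
We take $e^t=\gamma^{-1/2}$ and sum over $k$. □

**Proof of Theorem 1.1.** Take $\delta=\varepsilon/2$, and $\gamma$ so small that $\eta_\delta(\gamma)<\varepsilon/4$. Proposition 4.3 and Lemma 5.2(b) give $E\Psi(B)\le E\Psi(A)+\varepsilon N/4$ for large $N$. By Lemma 5.2(a), outside an exponentially unlikely event we have $\Psi(B)\le\Psi(A)+\varepsilon N/2$ for all $M\le2N$. This implies the claim for these $M$. Larger $M$ are covered by the bound $P(H_{2N}\ne\emptyset)\le2^Na_N^{2N}$. □

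**Proof of Corollary 1.2.** Outside an exponentially unlikely event, at most $e^{\varepsilon N/2}$ points of $B$ remain at the stopping time $\tau(A)$. Each survives $\lfloor\varepsilon N\rfloor$ further half cubes with probability $a_N^{\lfloor\varepsilon N\rfloor}$. Since $\log2>1/2$, a union bound concludes the proof. □

## 6. Proof of Theorem 1.3.

We first show that a set which is far from balls distributes its entropy unevenly. The proof uses the standard device of conditioning on a few random coordinates. For a set $I$ of coordinates, an *$I$-section* of $A$ is a set $\{x\in A;\ x_I=y\}$.

**Lemma 6.1.** *Consider a sequence of pairs $A,B$ as in Theorem 1.3, with $|A|=|B|=e^{sN}$, where $s$ may depend on $N$. Along a subsequence there are a constant $c_0>0$, sets $I$, and subsets $A_1\subset A$ such that $\log|A_1|=sN-o(N)$ and every $I$-section of $A_1$ has at most $\exp(s|I^c|-c_0N)$ points.*

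**Proof.** Suppose not. Call a subset of $A$ *large* if it has $e^{sN-o(N)}$ points. If $X$ is uniform on a large set $A_0$, its Shannon entropy satisfies, uniformly in $I$,
$$\operatorname{Ent}(X_I)\le s|I|+o(N).\tag{6.1}$$
Indeed, $\operatorname{Ent}(X_I)$ is the mean of $\log(|A_0|/n(X))\in[0,N]$, where $n(X)$ is the size of the $I$-section through $X$. If this mean exceeded $s|I|+2c_0N$, the variable would exceed $s|I|+c_0N$ on a fraction $c_0$ of $A_0$. That part could serve as $A_1$.

Let $X$ be uniform on $A$. Let $e_j$ be the average of $\operatorname{Ent}(X_i|X_J)$ over $|J|=j$ and $i\notin J$. This sequence is nonincreasing, so the chain rule and (6.1) give $je_j\le sj+o(N)$. Hence there is a set $J$ of size $o(N)$ with $\sum_i\operatorname{Ent}(X_i|X_J)\le sN+o(N)$.

The values of $X_J$ of probability less than $2^{-|J|}/N$ have total probability at most $1/N$. Conditioning on a suitable one of the other values, we obtain a new $X$, uniform on a large set, with
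$$\sum_i\operatorname{Ent}(X_i)\le sN+o(N).$$
Take $I=\{i;\ \operatorname{Ent}(X_i)<s\}$. By (6.1),
$$\sum_{i\in I}\operatorname{Ent}(X_i)\ge\operatorname{Ent}(X)-\operatorname{Ent}(X_{I^c})\ge s|I|-o(N).$$
Thus $\sum_i|\operatorname{Ent}(X_i)-s|=o(N)$.

Let $x^*_i$ be the more likely value of $X_i$, and let $r$ be the radius of $B$. By (1.1), the mean distance from $X$ to $x^*$ is at most $r+o(N)$. By Markov's inequality, a large set lies in a ball of radius $r+o(N)$. That ball is covered by $e^{o(N)}$ balls of radius $r$, which contradicts the assumption on $A$. □

We next show that the gain in Lemma 4.1 does not vanish as $\gamma\to0$.

**Lemma 6.2.** *Given $\varepsilon>0$, there is $c>0$, independent of $u$ and $d$, with the following property. In Lemma 4.1, if $M\ge\varepsilon N$ and $F(\mathcal X\times B_d(\bar s))\ge\varepsilon N/4$, then $\pi\ge2c$ for $N\ge N(\varepsilon,u,d)$.*

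**Proof.** We have $q_{12}\ge0$. By the inequalities of Paley–Zygmund and Chebyshev, it suffices to bound $\liminf E\langle q_{12}\rangle$ below and $\limsup E\langle q_{12}^2\rangle$ above, in terms of $\varepsilon$ only. By symmetry,
$$E\langle q_{12}\rangle\ge\varepsilon E\langle u'(\Lambda_1)\rangle^2,\qquad E\langle q_{12}^2\rangle\le4E\langle u'(\Lambda_1)u'(\Lambda_2)\rangle^2+o(1).$$

Delete the indices $k=1,2$ from the vectors $v$ that define $\Gamma$, and from the $u''$ term of $\nu$. By Gaussian interpolation, this changes the right sides by $O(\kappa^2/N)$. The Gibbs measure is then proportional to $U(\Lambda_1)U(\Lambda_2)\mu$, where $U=e^u\le1$ and the probability $\mu$ is independent of $\xi^1,\xi^2$. The lower bound follows from
$$E\langle u'(\Lambda_1)\rangle\ge E\mu\big(U'(\Lambda_1)U(\Lambda_2)\big)\to EU'(g)\,EU(g)\ge\tfrac1{20}.$$

For the upper bound, note that $\max|\Gamma|=o(N)$ with probability tending to $1$, and that omitting the block changes $\log Z$ by $O(\sqrt N)$. The assumption on $F$ then shows that, with probability tending to $1$, the atoms of $\mu$ are at most $e^{-\varepsilon N/5}$. Let $R_{ll'}=x^l\cdot x^{l'}/N$ be the overlaps of replicas from $\mu$. In any subsequential limit, $R_{12}\le1-\rho$ for some $\rho=\rho(\varepsilon)>0$.

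By the Dovbysh–Sudakov theorem [P1, Theorem 1.7], in the limit $R_{ll'}=\sigma^l\cdot\sigma^{l'}$ for $l\ne l'$, where the $\sigma^l$ are sampled from a random probability $\mathcal G$ on a Hilbert space. On its support, $|\sigma|^2\le1-\rho$. Let $\mathsf g_1,\mathsf g_2$ be independent isonormal processes. Let $V_k$ and $V_k'$ be the value and the derivative at $\mathsf g_k(\sigma)$ of the function $t\mapsto EU(t+\sqrt{1-|\sigma|^2}\,g)$. The central limit theorem, applied to joint moments, shows that
$$\Big(\mu\big(U(\Lambda_1)U(\Lambda_2)\big),\ \mu\big(U'(\Lambda_1)U'(\Lambda_2)\big)\Big)\to(X,X'):=\Big(\int V_1V_2\,d\mathcal G,\ \int V_1'V_2'\,d\mathcal G\Big)$$
in law. These variables are bounded, and the first coordinates are at least $\gamma^2$. So $E\langle u'(\Lambda_1)u'(\Lambda_2)\rangle^2\to E(X'/X)^2$.

If $0\le f\le1$ and $Ef(g)=V$, then $Egf(g)\le V\sqrt{2\log(1/V)}$, by Jensen's inequality applied to $e^{\lambda g}$. Hence
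$$0\le V_1'V_2'\le\rho^{-1}V_1V_2\log\frac1{V_1V_2}.$$
By concavity, $X'/X\le\rho^{-1}\log(1/X)$. Finally, $U\ge1_{[0,\infty)}$ and Jensen's inequality give
$$\log(1/X)\le K\rho^{-1}\int\big(1+\mathsf g_1(\sigma)^2+\mathsf g_2(\sigma)^2\big)\,d\mathcal G.$$
Thus $E(X'/X)^2\le K\rho^{-4}$. □

**Proof of Theorem 1.3.** Passing to a subset, we may assume that $|A|=|B|=e^{sN}$. Define $\Psi$ with $\delta=\varepsilon/4$. By Lemma 5.2(a), it suffices to rule out a sequence with $\varepsilon N\le M\le2N$ and
$$E\Psi(B)\ge\varepsilon N/2,\qquad E\Psi(A)\le E\Psi(B)+o(N).\tag{6.2}$$
For such a sequence, Lemma 5.2(b) gives $F(B)\ge E\Psi(B)-o(N)$ for every $u$.

Take $A_1,I,c_0$ from Lemma 6.1, and $c$ from Lemma 6.2. We run the proof of Proposition 4.3 with $A_1$ and $I$. By the bound on sections, the projection of $A'$ on $I$ has at least $|A'|\exp(c_0N-s|I^c|)$ points. Hence, in Step 2,
$$Jd's'\ge s|I|+c_0N-KN\frac{\log L}L,\qquad Jd'\le|I|,\qquad\bar s\le s+\frac KL.$$
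For large $L$ it follows that $d'(s'-\bar s)=d''(\bar s-s'')\ge c_0d/2$. In particular $d'/d$, $s'-\bar s$ and $\bar s-s''$ are all at least $c_0/2$.

We subtract from $G$ its tangent at $\bar s$, and use Proposition 2.2(b) on the interval $[\bar s,\bar s+c_0/4]\subset[c_0/2,\log2-c_0/4]$. This gives $\Delta(c)\ge c_2d$, where $c_2>0$ depends only on $c$ and $c_0$.

By Lemma 4.1, every set met in Step 3 has $F\ge F(P)-o(N)$. By (4.2), this is at least $\varepsilon N/4$ if $L$ is large. So Lemma 6.2 applies to all $J$ replacements, and each gains at least $cc_2d-o(1)$. Since $Jd\ge N/2$,
$$F(A)\ge F(B)+\big(cc_2/2-\chi(L)\big)N-o(N).$$
We let $L\to\infty$ and use Lemma 5.2(b), to get
$$E\Psi(A)\ge E\Psi(B)+\big(cc_2/2-\eta_\delta(\gamma)\big)N-o(N).$$
As $cc_2$ does not depend on $\gamma$, this contradicts (6.2) when $\gamma$ is small. □

## 7. Proof of Theorem 1.4.

If $h(p)=s\to0$, then $p^2\log(1/p)\sim s^2/\log(1/s)$. By Corollary 1.2, it is enough to prove the following.

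**Proposition 7.1.** *Fix $0<\eta<1$. Let $p>0$ be small enough, and let $t=\sqrt{2\log(1/p)}$. With probability tending to $1$, a given ball of radius $pN$ has $\tau\le(1+\eta)\,8p^2t^2N$, and a given ball of radius $pN+\sqrt N$ has $\tau\ge(1-\eta)^4\,8p^2t^2N$.*

**Proof.** Center the balls at $\mathbf1$. Write $x=\mathbf1-2z$ with $z\in\{0,1\}^N$, and put $y_k=\xi^k\cdot\mathbf1/\sqrt N$. The constraints read $2\xi^k\cdot z\le\sqrt Ny_k$. For $\lambda\in\mathbb R_+^M$, let $c_i(\lambda)=-\sum_k\lambda_k\xi_i^k$. We write $|\cdot|$ for the Euclidean norm.

*Upper bound.* Take $M=\lfloor(1+\eta/2)\,8p^2t^2N\rfloor$ and $\lambda_k=(-y_k)_+$. Then $|\lambda|^2/M\to1/2$ in probability. A surviving point satisfies $2\sum z_ic_i\ge\sqrt N|\lambda|^2$ and $\sum z_i\le pN$.

Given $(y_k)$, each $c_i$ has mean $|\lambda|^2/\sqrt N$. By Hoeffding's inequality, $\tilde c_i=(c_i-|\lambda|^2/\sqrt N)/|\lambda|$ satisfies $E(\tilde c_i-t)_+\le p/t$. So $\sum_i(\tilde c_i-t)_+\le4pN/t$ with probability at least $3/4$. On this event, survival implies
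$$(1-2p)|\lambda|\le2p\sqrt N\,(t+4/t).$$
For small $p$, this fails with probability tending to $1$. Hence $\tau\le M$ with probability at least $1/2$.

By Lemma 5.2(a), for every $\delta>0$, with probability tending to $1$ at most $e^{2\delta N}$ points remain at time $M$. By a union bound, $\lceil4\delta N\rceil$ further half cubes remove them.

*Lower bound.* We find a fractional solution and round it, a strategy used for the perceptron in [L-S-Z]. Take $M=\lfloor(1-\eta)^4\,8p^2t^2N\rfloor$. Choose $\gamma=\gamma(\eta)>0$ so that, with probability tending to $1$,
$$\Big(\sum_k(\gamma-y_k)_+^2\Big)^{1/2}\le(1+\eta/2)\sqrt{M/2},\qquad\max_k|\gamma-y_k|\le\log N.$$
We seek $z\in[0,1]^N$ with $\sum z_i\le pN$ and $2\xi^k\cdot z\le\sqrt N(y_k-\gamma)$ for all $k$. By the minimax theorem, it exists if for every unit vector $\lambda\in\mathbb R_+^M$,
$$2\max_z\sum_iz_ic_i(\lambda)\ge\sqrt N\sum_k\lambda_k(\gamma-y_k),\tag{7.1}$$
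where the maximum is over $z\in[0,1]^N$ with $\sum z_i\le pN$.

We use Vapnik's inequality [A-S]. For a class of sets with growth function $\Pi$, and the empirical measure $P_N$ of $N$ samples, the probability that $P-P_N>a\sqrt P$ on some set of the class is at most $4\Pi(2N)e^{-Na^2/4}$. For half-spaces of $\mathbb R^M$, $\log\Pi(2N)\le Kp^2t^4N$. Take $a^2=p/2$. For small $p$, with probability tending to $1$, every half-space of probability at least $2p$ contains at least $pN$ of the columns $(\xi_i^k)_{k\le M}$.

Let $\lambda'$ retain the coordinates of $\lambda$ that are at most $M^{-1/4}$. The other coordinates have sum at most $M^{1/4}$. So the right side of (7.1) is at most
$$2pNt(1-\eta)^2(1+\eta/2)|\lambda'|+\sqrt N\,M^{1/4}\log N.$$
If $|\lambda'|\ge M^{-1/8}$, the Berry–Esseen theorem and symmetry give
$$P\big(c_1(\lambda)\ge(1-\eta)t|\lambda'|\big)\ge\tfrac12P\big(g\ge(1-\eta)t\big)-o(1)\ge2p.$$
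The left side of (7.1) is then at least $2pNt(1-\eta)|\lambda'|$, which suffices. If $|\lambda'|<M^{-1/8}$, the right side is $o(N)$. The left side is at least $pN$, since $P(c_1(\lambda)\ge1/2)\ge3/32$ by the Paley–Zygmund inequality. This proves (7.1).

Finally, by Spencer's theorem in its linear discrepancy form [Sp], [L-S-V], any $z\in[0,1]^N$ can be rounded to a point of $\{0,1\}^N$ so that each of $M+1$ given linear forms with coefficients in $[-1,1]$ changes by at most $K\sqrt{M+1}$. We apply this to the forms $\xi^k\cdot z$ and $\sum z_i$. For small $p$ the errors are at most $\min(1,\gamma/2)\sqrt N$, so the rounded point lies in the ball and in $H_M$. □
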